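\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\Reals{{\mathbb R}}
\def\cS{{\mathcal S}}
\def\one{\boldsymbol{1}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Talagrand Meets Parisi: Ultrametric Gibbs Measures for Fractional and Generic Gaussian Processes with Arbitrary Finite Index Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the ultrametric structure of Gibbs measures, known from mean-field spin glasses, needs no assumption on the shape of the state space. We consider fractional Brownian fields and generic mixed $p$-spin fields on arbitrary finite sets of bounded diameter, with arbitrary reference measures. As the inverse temperature $\beta$ grows, three replicas are approximately ultrametric with probability tending to one, uniformly in the set, its dimension, and the reference measure. No perturbation or averaging over parameters is used. At distances that a second replica exceeds with conditional probability bounded below, violations have probability $O(e^{-c\beta^2})$. For symmetric index sets, under a corresponding branching condition, ultrametricity at such distances holds for all near-maximizers at once. For generic even Ising spin glasses without external field, we deduce that violating ultrametricity has an extensive free energy cost at every positive temperature.
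\end{abstract}

\section{Introduction and informal summary of results}

Trees enter the theory of Gaussian processes in two ways. In the majorizing measure theorem \citep{Tal87}, a tree is built inside the index set in order to estimate the expected maximum. In the Parisi theory of spin glasses, the process selects a tree by itself: independent samples from its Gibbs measure are approximately ultrametric. The first result holds on every index set, while the second is usually tied to a specific state space and a thermodynamic limit.

\citet{CR25} connected the two subjects through soft maxima. Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a finite set, with canonical metric $d(s,t)=(\Ex|X_s-X_t|^2)^{1/2}$. For $\beta>0$ and $h\in\Reals^T$, define the Gibbs measure
\[
\nu_\beta(t):=\frac{e^{\beta X_t+h_t}}{Z},\qquad Z:=\sum_{t\in T}e^{\beta X_t+h_t},
\]
where $h$ encodes an arbitrary reference measure. The replicas $\tau^1,\tau^2,\dots$ are i.i.d.\ with law $\nu_\beta$ given $X$. The symbols $\Pr$ and $\Ex$ include both the disorder and the replicas, and $\langle\cdot\rangle$ averages over the replicas alone. Chu and Raginsky bound the quenched Gibbs average from below by means of the identity
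\begin{align}\label{eq:replica}
\Ex X_{\tau^1}=\frac\beta2\,\Ex\, d^2(\tau^1,\tau^2).
\end{align}
So the size of the process is read off from the distance between two replicas, on any index set. We ask what can be said about the geometry of three or more replicas, again on any index set.

Some assumption on the covariance is necessary (Section~\ref{ssec:sharp}). We treat two classes. In each, $D$ denotes a squared Euclidean distance on $T$ with values in $[0,1]$.
\begin{itemize}
\item[\textbf{(F)}] \emph{Fractional processes.} $T$ is a finite subset of a Euclidean space with diameter at most $1$, $D(s,t)=|s-t|^2$, and $d^2=D^\alpha$ for some $\alpha\in(0,1)$.
\item[\textbf{(G)}] \emph{Generic mixtures.} $T$ is a finite set of unit vectors whose inner products lie in $J$, where $J=[0,1]$ or $J=[-1,1]$, and $D(s,t)=(1-s\cdot t)/|J|$. The covariance is $\Ex X_sX_t=\xi(s\cdot t)$, where $\xi(r)=\sum_{k\ge1}a_kr^k$, $a_k\ge0$, and $\xi(1)<\infty$. We require $\sum_{k:a_k>0}1/k=\infty$. When $J=[-1,1]$, we require this separately for even and for odd $k$.
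\end{itemize}
Condition (F) says that the power $d^{1/\alpha}$ of the canonical metric is still Euclidean. If $d_0\le 1$ is the canonical metric of any Gaussian process, then $d_0^\alpha$ is the canonical metric of a process in (F) \citep{Sch38}. We call $\alpha$, or the pair $(\xi,J)$, \emph{the model}. Our constants may depend on the model, but never on $T$, the dimension, $h$, or $\beta$.

The \emph{defect} of three points is the largest of their three $D$-values minus the second largest. A set is ultrametric exactly when all its triples have defect zero. For processes in (F) or (G), we prove the following.
\begin{enumerate}
\item For every $\varepsilon>0$ (Corollary~\ref{cor:uniform}),
\[
\lim_{\beta\to\infty}\ \sup_{T,h}\ \Pr\big[(\tau^1,\tau^2,\tau^3)\text{ has defect at least }\varepsilon\big]=0 .
\]
A system of $N$ spins at a fixed temperature corresponds to $\beta\asymp\sqrt N$, so this is not a low-temperature restriction in the physical sense.
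\item Violations have probability at most $Ce^{-c\beta^2}$, provided that the two closest replicas are at a distance at which the Gibbs measure branches around each of them (Theorem~\ref{thm:main}). This proviso cannot be removed.
\item Suppose that any two points of $T$ can be exchanged by an isometry, and let $w=\Ex\max_tX_t$. With probability $1-Ce^{-cw^2}$, the \emph{entire} set $\{t:X_t\ge\max X-\eta w\}$ is approximately ultrametric, at all distances that satisfy a low-temperature branching condition (Theorem~\ref{thm:zero}).
\item In generic even mixed $p$-spin models on $\{-1,1\}^N$ without external field, violations of ultrametricity by a fixed amount have probability at most $Ce^{-cN}$, at every positive temperature and with no proviso (Theorem~\ref{thm:spin}).
\end{enumerate}
We do not obtain explicit constants. We also do not cover polynomial $\xi$, such as that of the Sherrington--Kirkpatrick model.

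\subsection{Related work}

The size of Gaussian soft maxima is now known up to universal constants after optimizing the reference measure \citep{CR26}, following the rate-distortion approach of \citet{Liu25}. Such estimates do not determine the relative positions of replicas. For near-maximizers of general processes, \citet{Cha14} and \citet{DEZ15} give conditions for the existence of many nearly orthogonal peaks. Theorem~\ref{thm:zero} instead constrains all peaks simultaneously.

\citet{Pan13a} proved that the identities of \citet{GG98} imply ultrametricity. These identities are classically obtained in one of two ways: by adding a perturbation and averaging over its parameters, or, for generic mixtures, from the differentiability of the limiting free energy \citep{Pan13b}. \citet{Jag17} derived finite-volume consequences. More recently, \citet{AL26} identified the limiting overlap array of unperturbed even Ising models, including non-generic ones, by a one-spin cavity argument.

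A stronger property, that violations carry an extensive free energy cost, was predicted by \citet{FPV93}. We know of earlier bounds of this kind only in special cases, such as the spherical models studied by \citet{PT07}.

We borrow three ideas. The first is that the disorder, conditioned on replicas, is strongly log-concave. This was used by \citet{Ho26}, and by \citet{ALMP26}, who derive local Ghirlanda--Guerra identities from it with the help of spin-flip symmetry. The second is Panchenko's argument that a non-ultrametric triple cannot be duplicated many times in a Hilbert space. Lemma~\ref{lm:tower} is a finite version of it. The third is the soft-max proof of the Sudakov--Fernique inequality by \citet{Cha05}.

The main new step is a prediction rule for replicas that needs no symmetry and fails with exponentially small probability (Theorem~\ref{thm:predict}). It produces duplicates directly, with no passage to a limiting Gibbs measure. Lemma~\ref{lm:SF} plays the same role at zero temperature.

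\subsection{Organization of the paper}

Section~\ref{sec:aux} collects the analytic and geometric tools. Gibbs measures are treated in Section~\ref{sec:gibbs} and near-maximizers in Section~\ref{sec:zero}. Section~\ref{sec:spin} applies both results to mixed $p$-spin models.

\section{Preliminaries and auxiliary results}\label{sec:aux}

Only the increments of $X$ matter. We realize $X$, and any finite family of variables jointly Gaussian with it, as linear functions of a standard Gaussian vector $\omega$. For $S=(s_1,\dots,s_n)\in T^n$ and a function $f$ of $n$ real variables, we write
\[
f_S(t):=f\big(D(s_1,t),\dots,D(s_n,t)\big),\qquad t\in T .
\]
For $S,S'\in T^n$, put $\mathbf d^2(S,S'):=\sum_jd^2(s_j,s_j')$.

In both classes there is a constant $K$, depending only on the model, such that
\begin{align}\label{eq:Dd}
d^2\le K\qquad\text{and}\qquad D\le Kd^2 .
\end{align}
For (G), this uses that $(1-r^k)/(1-r)$ is bounded away from zero on $[0,1)$, and also on $[-1,1)$ when $k$ is odd.

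\subsection{Conditioning on replicas}

For $S\in T^n$, let $\mu_S$ be the conditional law of $\tau^{n+1}$ given $(\tau^1,\dots,\tau^n)=S$. The disorder is averaged out, so $\mu_S$ is deterministic. Define the signed measure
\[
\kappa_S:=n\mu_S-\sum_{j=1}^n\delta_{s_j},
\]
which has total mass zero and total variation at most $2n$.

\begin{lemma}\label{lm:cond}
Let $X$ be any centered Gaussian process on $T$. Let $U$ be centered and jointly Gaussian with $X$, and put $\varphi(t)=\Ex UX_t$. Conditionally on $(\tau^1,\dots,\tau^n)=S$, the variable $U$ has mean $-\beta\kappa_S(\varphi)$ and variance at most $\Ex U^2$. Its centered moment generating function is at most $e^{\lambda^2\Ex U^2/2}$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\[
\Ex\Big[U\prod_j\nu_\beta(s_j)\Big]=\beta\,\Ex\Big[\Big(\sum_j\varphi(s_j)-n\langle\varphi\rangle\Big)\prod_j\nu_\beta(s_j)\Big],
\]
which is the formula for the mean. The conditional density of $\omega$ is proportional to
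\[
\exp\Big(-\frac{|\omega|^2}2+\beta\sum_jX_{s_j}-n\log Z\Big),
\]
and $\log Z$ is convex in $\omega$. The variance inequality of \citet{BL76} states that, under a density $e^{-V}$ with $\nabla^2V\succeq I$, the variance of $v\cdot\omega$ is at most $|v|^2$. It applies to this density and to all its tilts by $e^{\lambda U}$. Hence the conditional log-moment generating function of $U$ has second derivative at most $\Ex U^2$.
\end{proof}

\subsection{Functions of distances as covariances}

We now define a supply of functions of distances to which Lemma~\ref{lm:cond} applies. Below, $\pi$ is any probability vector in $\Reals^n$.

In case (F), take $X$ to be the restriction of a fractional Brownian field, with $\Ex(X_y-X_{y'})^2=|y-y'|^{2\alpha}$, on a space that contains a unit vector $e$ orthogonal to $T$. For $\ell\ge1$, let
\[
y_\ell(S):=\sum_j\pi_js_j+\Big(\ell+\frac12\sum_{j,k}\pi_j\pi_kD(s_j,s_k)\Big)^{1/2}e .
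\]
Then $|t-y_\ell(S)|^2=\ell+\sum_j\pi_jD(s_j,t)$ for $t\in T$. For $\ell,\ell'\ge1$, we pair
\[
\varphi(z)=(\ell+\pi\cdot z)^\alpha-(\ell'+\pi\cdot z)^\alpha\qquad\text{with}\qquad U_S=2\big(X_{y_{\ell'}(S)}-X_{y_\ell(S)}\big).
\]

In case (G), write $X_t=\sum_k\sqrt{a_k}\,g_k\cdot t^{\otimes k}$ with independent standard Gaussian tensors $g_k$. Whenever $a_k>0$, we pair
\[
\varphi(z)=(1-|J|\,\pi\cdot z)^k\qquad\text{with}\qquad U_S=a_k^{-1/2}\,g_k\cdot\Big(\sum_j\pi_js_j\Big)^{\otimes k}.
\]

Constants are paired with $U=0$. A finite linear combination $\varphi$ of these functions is called \emph{admissible}, and the same combination of the $U$'s is its \emph{associated process}. By construction,
\begin{align}\label{eq:adm}
\Ex U_S(X_t-X_{t'})=\varphi_S(t)-\varphi_S(t'),\qquad
\Ex U_S^2\le L^2,\qquad
\Ex(U_S-U_{S'})^2\le L^2\mathbf d^2(S,S'),
\end{align}
where $L\ge1$ depends only on $\varphi$ and the model. The last bound holds because $y_\ell(S)$ and $(\sum_j\pi_js_j)^{\otimes k}$ are Lipschitz in $S$; in case (G) we also use \eqref{eq:Dd}. For $n=1$, the joint law of the increments of $X$ and $U$ is invariant under every isometry of $(T,D)$.

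\begin{lemma}\label{lm:approx}
Let $z_0=1$ in case (F) and $z_0=1/|J|$ in case (G). Every smooth function on $\Reals^n$ that is constant near $(z_0,\dots,z_0)$ is a limit of admissible functions in $C^2([0,1]^n)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the closure of the admissible functions. Recall that polynomials are dense in $C^2([0,1]^n)$. Also, as $\pi$ varies, the powers $(\pi\cdot z)^j$ span the homogeneous polynomials of degree $j$.

In case (F), differentiating in $\ell$ shows that $(1+u\,\pi\cdot z)^{\alpha-1}\in\mathcal A$ for $u\in[0,1]$. Differentiating $j$ times at $u=0$ gives $(\pi\cdot z)^j\in\mathcal A$, since $\alpha<1$. So $\mathcal A$ contains all polynomials.

In case (G), fix $j\ge3$. By M\"untz's theorem, $r^{j-2}$ is a uniform limit on $J$ of linear combinations of the $r^{k-2}$ with $k\ge3$ and $a_k>0$. When $J=[-1,1]$, we use those $k$ that have the parity of $j$. Integrating twice, $r^j$ is a $C^2(J)$-limit of combinations of the corresponding $r^k$. Thus, in the variables $y_i=1-|J|z_i$, the space $\mathcal A$ contains the constants and all monomials of degree at least $3$. If polynomials converge in $C^2$ to a function that is constant near $y=0$, then their terms of degrees $1$ and $2$ tend to zero and can be dropped.
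\end{proof}

\subsection{Duplicating points}

Fix $\varepsilon\in(0,1)$, and set
\begin{align}\label{eq:rho}
m:=\lceil33/\varepsilon^2\rceil,\qquad\rho:=\frac1{10m^2}.
\end{align}
Call $(s_1,s_2,s_3)$ \emph{$\varepsilon$-bad} if its defect is at least $\varepsilon$ and $D(s_1,s_2)$ is the smallest of its three $D$-values. For $S\in T^n$, let $r_i(S):=\min_{j\ne i}D(s_i,s_j)$. A point $t$ is a \emph{twin} of $s_i$ in $S$ if
\[
|D(s_j,t)-D(s_j,s_i)|\le2\rho\quad\text{for all }j\ne i,\qquad\text{and}\qquad D(s_i,t)\ge r_i(S)-3\rho .
\]

Put $i(n)=1$ for $3\le n\le m+1$ and $i(n)=2$ for $m+2\le n\le2m$. A \emph{tower} of length $3$ is an $\varepsilon$-bad triple. A tower of length $n+1\le2m+1$ is a tower $S$ of length $n$ followed by a twin of $s_{i(n)}$ in $S$.

\begin{lemma}\label{lm:tower}
In any tower, $D(s_j,s_k)\ge3\rho$ for $j\ne k$. There is no tower of length $2m+1$.
\end{lemma}

\begin{proof}
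Rescale so that $D(s,t)=|s-t|^2$, and let $r=D(s_1,s_2)$. Since the diameter is at most $1$,
\[
\varepsilon\le|D(s_3,s_1)-D(s_3,s_2)|\le2\sqrt r,
\]
so $r\ge8/m$. Each new twin lowers the smallest $D$-value by at most $3\rho$. All values are therefore at least $r-6m\rho\ge3\rho$.

Suppose the length is $2m+1$. Let $A$ consist of $s_1$ and its twins, and $B$ of $s_2$ and its twins. Each has $m$ points. Let $\bar a,\bar b$ be their barycenters, and let $v_A,v_B$ be the mean squared distances to these barycenters. Then
\[
v_A=\frac1{2m^2}\sum_{a,a'\in A}D(a,a')\ge v_0:=\frac r2-\frac1{2m}-3m\rho,
\]
and likewise $v_B\ge v_0$. On $A\times B$ we have $D\le r+4\rho$, and the average of $D$ over $A\times B$ equals $|\bar a-\bar b|^2+v_A+v_B$. Hence
\[
|\bar a-\bar b|^2+(v_A-v_0)+(v_B-v_0)\le4\rho+\frac1m+6m\rho\le\frac2m .
\]
The average of $D(s_3,\cdot)$ over $A$ equals $|s_3-\bar a|^2+v_A$ and lies within $2\rho$ of $D(s_3,s_1)$. The same holds for $B$ and $s_2$. Consequently
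\[
\varepsilon\le4\rho+2\sqrt{2/m}+2/m\le4\sqrt{2/m}<\varepsilon,
\]
a contradiction.
\end{proof}

Twins can be detected by a difference of two functions, neither of which depends on the whole tower. For a tower $S$ of length $n\le 2m$, write $i=i(n)$, and let $S^-$ be $S$ with $s_i$ removed.

\begin{lemma}\label{lm:test}
Let $3\le n\le2m$. To every tower $S$ of length $n$ one can assign smooth functions $f:\Reals^{n-1}\to[0,1]$ and $\psi:\Reals\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $f_{S^-}(s_j)=\psi_{s_i}(s_j)=\one\{j=i\}$ for all $j\le n$;
\item[(b)] $f_{S^-}(t)>\psi_{s_i}(t)$ only if $t$ is a twin of $s_i$ in $S$;
\item[(c)] $\psi(z)=0$ for $z\ge D(s_1,s_2)-\rho$.
\end{itemize}
The pairs $(f,\psi)$ belong to a finite family $\mathcal F_n$ that depends only on $n$, $\varepsilon$ and the model. Lemma~\ref{lm:approx} applies to each $f$ and each $\psi$.
\end{lemma}

\begin{proof}
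Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. For $b$ in the grid $z_0+\rho\mathbb Z$, let $\chi_b(z)=\chi((z-b)/\rho)$, which is constant near $z_0$. For $j\ne i$, let $b_j$ be the largest grid point not exceeding $D(s_j,s_i)$. Let $b=\min_jb_j-2\rho$. Then $r_i(S)-3\rho<b\le r_i(S)-2\rho$, so $b>0$ by Lemma~\ref{lm:tower}. Take
\[
f(z)=\prod_{j\ne i}\big(\chi_{b_j+\rho}(z_j)-\chi_{b_j-\rho}(z_j)\big),\qquad\psi=\chi_b .
\]
The $j$th factor of $f$ equals $1$ on $[b_j,b_j+\rho]$. It vanishes outside $(b_j-\rho,b_j+2\rho)$, and in particular at $0$. The function $\psi$ equals $1$ on $[0,b]$ and vanishes on $[r_i(S)-\rho,\infty)$. Since $r_i(S)\le D(s_1,s_2)$, properties (a)--(c) follow.
\end{proof}

\section{Ultrametricity of the Gibbs measure}\label{sec:gibbs}

The first step is to show that $\kappa_S$, evaluated on a function attached to some of the replicas, hardly changes when the other replicas are forgotten. The second is to apply this to the two functions of Lemma~\ref{lm:test}.

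\subsection{A prediction rule for replicas}

For nonempty $I\subseteq[n]=\{1,\dots,n\}$, write $\tau^I=(\tau^j)_{j\in I}$.

\begin{theorem}\label{thm:predict}
Let $X$ be any centered Gaussian process on $T$. Let $(U_S)_{S\in T^I}$ be centered and jointly Gaussian with $X$, with variances at most $L^2$, and put $\varphi^S(t)=\Ex U_SX_t$. Then, for all $h$, $\beta$, and $u>0$,
\begin{align}\label{eq:predict}
\Pr\Big[\big|(\kappa_{\tau^{[n]}}-\kappa_{\tau^I})(\varphi^{\tau^I})\big|\ge u\Big]\le2e^{-\beta^2u^2/(2L^2)} .
\end{align}
If $X$ is in (F) or (G) and $f:[0,1]^I\to\Reals$ is continuous, then
\begin{align}\label{eq:predictf}
\Pr\Big[\big|(\kappa_{\tau^{[n]}}-\kappa_{\tau^I})(f_{\tau^I})\big|\ge u\Big]\le2e^{-c\beta^2},
\end{align}
where $c>0$ depends only on $n$, $f$, $u$ and the model.
\end{theorem}

\begin{proof}
Let $W=U_{\tau^I}-\Ex[U_{\tau^I}\mid\tau^I]$. Lemma~\ref{lm:cond}, applied conditionally on $\tau^I$, gives $\Ex e^{\lambda W}\le e^{\lambda^2L^2/2}$. By Jensen's inequality, the same bound holds for $\Ex[W\mid\tau^{[n]}]$. Applying the formula for the mean to both $\tau^{[n]}$ and $\tau^I$, we get
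\[
\Ex[W\mid\tau^{[n]}]=-\beta\,(\kappa_{\tau^{[n]}}-\kappa_{\tau^I})(\varphi^{\tau^I}).
\]
Chernoff's bound now gives \eqref{eq:predict}.

The functions covered by Lemma~\ref{lm:approx} are dense among continuous functions in the uniform norm. Choose an admissible $\varphi$ with $\|f-\varphi\|_\infty\le u/(8n)$. Replacing $f$ by $\varphi$ changes the expression in \eqref{eq:predictf} by at most $u/2$. Since each $\kappa_S$ annihilates constants, \eqref{eq:adm} lets us apply \eqref{eq:predict} with $u/2$ in place of $u$.
\end{proof}

For $I=\{1\}$, \eqref{eq:predictf} is a conditional form of the Ghirlanda--Guerra identities, in which the overlap distribution may depend on $\tau^1$. We will also need the case $|I|=n-1$.

\subsection{An exponential bound via duplication}

Define the \emph{branching probability} of the point $t$ at scale $r$ by
\[
x_t(r):=\Pr\big[D(\tau^1,\tau^2)\ge r\mid\tau^1=t\big].
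\]
It is a pointwise version of the Parisi order parameter.

\begin{theorem}\label{thm:main}
Fix a model in (F) or (G) and $\varepsilon,\delta\in(0,1)$, and let $\rho$ be as in \eqref{eq:rho}. There are $c,C>0$ such that, for every $T$, $h$ and $\beta$,
\[
\Pr\Big[(\tau^1,\tau^2,\tau^3)\text{ is $\varepsilon$-bad and }\min_{i=1,2}x_{\tau^i}\big(D(\tau^1,\tau^2)-\rho\big)\ge\delta\Big]\le Ce^{-c\beta^2}.
\]
\end{theorem}

\begin{proof}
Let $E_3$ be the event in the statement. Let $E_n$ be the event that $E_3$ holds and $\tau^{[n]}$ is a tower. By Lemma~\ref{lm:tower}, $E_{2m+1}$ is empty.

Fix $3\le n\le2m$, and write $S=\tau^{[n]}$ and $i=i(n)$. Let $B_n$ be the event that, for some $(f,\psi)\in\mathcal F_n$,
\[
|(\kappa_S-\kappa_{S^-})(f_{S^-})|\ge\delta/4\qquad\text{or}\qquad|(\kappa_S-\kappa_{s_i})(\psi_{s_i})|\ge\delta/4 .
\]
Both $E_n$ and $B_n$ are determined by $S$. Theorem~\ref{thm:predict} and a union bound give $\Pr[B_n]\le Ce^{-c\beta^2}$.

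Suppose $E_n\setminus B_n$ holds, and let $(f,\psi)$ be the pair assigned to $S$. By Lemma~\ref{lm:test}(a), the nonnegative function $f_{S^-}$ vanishes on $S^-$. Hence
\[
\kappa_{S^-}(f_{S^-})=(n-1)\,\mu_{S^-}(f_{S^-})\ge0 .
\]
By (a) and (c),
\[
\kappa_{s_i}(\psi_{s_i})=\mu_{s_i}(\psi_{s_i})-1\le-x_{s_i}\big(D(s_1,s_2)-\rho\big)\le-\delta .
\]
Since $B_n$ fails, these two bounds give $\kappa_S(f_{S^-}-\psi_{s_i})\ge\delta/2$.

The function $f_{S^-}-\psi_{s_i}$ vanishes on $S$ by (a). By (b), it is at most the indicator of the set of twins. Therefore
\[
n\,\mu_S\{t:t\text{ is a twin of }s_i\text{ in }S\}\ge\kappa_S(f_{S^-}-\psi_{s_i})\ge\delta/2 .
\]
As $\mu_S$ is the conditional law of $\tau^{n+1}$, we have $\Pr[E_{n+1}]\ge\frac\delta{2n}\Pr[E_n\setminus B_n]$. Thus
\[
\Pr[E_n]\le\frac{2n}\delta\,\Pr[E_{n+1}]+Ce^{-c\beta^2}.
\]
Iterating from $n=2m$ down to $n=3$ proves the theorem.
\end{proof}

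By a union bound, the theorem controls all triples among $e^{c\beta^2/4}$ replicas at once. Without the condition on branching, we still get a uniform statement.

\begin{corollary}\label{cor:uniform}
Fix a model in (F) or (G) and $\varepsilon\in(0,1)$. There is a threshold $\beta_*$, depending only on these, such that for every $T$, every $h$, and every $\beta\ge\beta_*$,
\[
\Pr\Big[D(\tau^1,\tau^2)\ge\max\{D(\tau^1,\tau^3),D(\tau^2,\tau^3)\}+\varepsilon\Big]\le\varepsilon .
\]
\end{corollary}

\begin{proof}
Given $\tau^1$, the function $x_{\tau^1}$ is the tail function of $D(\tau^1,\tau^2)$. So $\Pr[x_{\tau^1}(D(\tau^1,\tau^2))<\delta]\le\delta$, and the same holds for $x_{\tau^2}$. A triple with defect at least $\varepsilon$ has an $\varepsilon$-bad cyclic rearrangement. Since each $x_t$ is nonincreasing, the probability of such a triple is at most $3(2\delta+Ce^{-c\beta^2})$. Take $\delta=\varepsilon/12$.
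\end{proof}

Because $h$ is arbitrary, it may itself be a random Hamiltonian, independent of $X$. So any sequence of spin systems on $\{-1,1\}^N$ becomes asymptotically ultrametric after adding $\beta_NX$, for a fixed model in (F) or (G) and any sequence $\beta_N\to\infty$, however slow. The perturbation has no parameters to select or average over.

\subsection{Why the hypotheses are needed}\label{ssec:sharp}

Corollary~\ref{cor:uniform} fails at $\alpha=1$, that is, for general Gaussian processes. Let $T=[n]^2$ and $X_{(a,b)}=(G_a+G'_b)/2$, with i.i.d.\ standard normal $G_a,G_b'$. Take $D=d^2$, $h=0$, and $\beta=4\sqrt{2\log n}$. The Gibbs measure is a product of two independent Random Energy Models. The weights of each converge to the Poisson--Dirichlet law with parameter $1/2$ \citep{Bov06}. The event $\{a^1=a^3\ne a^2,\ b^2=b^3\ne b^1\}$ therefore has limiting probability $1/64$, and on it the defect is $1/2$.

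The condition on branching in Theorem~\ref{thm:main} is also needed. Let $T$ be a fixed $\varepsilon$-bad triple and $h=0$. With probability at least $c\beta^{-2}$, all increments of $X$ are at most $1/\beta$, and then all three Gibbs weights are bounded below. So the unrestricted probability of a violation need not decay faster than $\beta^{-2}$.

\section{Ultrametricity of the near-maximizers}\label{sec:zero}

In this section $h=0$ and $w:=\Ex\max_tX_t>0$. Call $T$ \emph{symmetric} if any two of its points are exchanged by some isometry of $(T,D)$. Examples include the discrete cube and any finite abelian group with a translation-invariant $D$.

The left side of \eqref{eq:replica} is within $(\log|T|)/\beta$ of $w$. So condition \eqref{eq:branch} below says, up to constants, that distances above $r-\rho$ account for a fixed share of the expected maximum.

\begin{theorem}\label{thm:zero}
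Fix a model in (F) or (G) and $\varepsilon,\delta\in(0,1)$, and let $\rho$ be as in \eqref{eq:rho}. There are $\eta,c,C>0$ with the following property. Let $T$ be symmetric, let $r\in[0,1]$, and suppose that
\begin{align}\label{eq:branch}
\beta\,\Pr\big[D(\tau^1,\tau^2)\ge r-\rho\big]\ge\delta w\qquad\text{for some }\beta\ge\frac{\log|T|}{\eta w}.
\end{align}
Then, with probability at least $1-Ce^{-cw^2}$, every triple in $\{t:X_t\ge\max X-\eta w\}$ whose smallest $D$-value is at most $r$ has defect less than $\varepsilon$.
\end{theorem}

This does not follow by letting $\beta\to\infty$ in Theorem~\ref{thm:main}, because the branching probabilities then tend to zero. We use Gaussian comparison in place of the prediction rule.

For $S\in T^n$ and $\cS\subseteq T^n$, define the \emph{depths}
\[
\dep(S):=\sum_{j=1}^n\big(\max X-X_{s_j}\big),\qquad\dep(\cS):=\min_{S\in\cS}\dep(S),
\]
with $\dep(\emptyset)=\infty$. By \eqref{eq:Dd}, the depth of a nonempty set is an $n\sqrt K$-Lipschitz function of $\omega$.

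Write $\Phi_\beta(V)=\beta^{-1}\log\sum_Se^{\beta V_S}$ for the soft maximum, and $\osc V=\max V-\min V$. Let $V^u$ be a smooth family of centered Gaussian processes with canonical metrics $d_u$. Integration by parts gives
\begin{align}\label{eq:interp}
\frac{\mathrm d}{\mathrm du}\Ex\Phi_\beta(V^u)=\frac\beta4\,\Ex\big\langle\partial_ud_u^2(S,S')\big\rangle,
\end{align}
where $S,S'$ are replicas from the Gibbs measure of $V^u$ \citep{Cha05}.

The next two lemmas concern a sequence of index sets with a fixed model and $w\to\infty$. All asymptotic notation refers to this sequence.

\subsection{An upper bound via Gaussian interpolation}

\begin{lemma}\label{lm:SF}
Fix a smooth $F:\Reals^n\to\Reals$ and an admissible $\varphi$ with $\|\varphi-F\|_{C^2([0,1]^n)}\le\lambda$. Let $U$ be the process associated with $\varphi$. Let $\cS\subseteq T^n$ be such that $F_S(s_j)=0$ for all $S\in\cS$ and $j\le n$. Suppose that
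\[
\cS^+:=\{(S,t)\in\cS\times T:F_S(t)<0\}\qquad\text{satisfies}\qquad\liminf\frac{\Ex\dep(\cS^+)}w>0 .
\]
If $\hat S$ is a random element of $\cS$ with $\Ex\dep(\hat S)=o(w)$, then
\[
\limsup\frac{\Ex U_{\hat S}}w\le K_n\lambda,
\]
where $K_n$ depends only on $n$ and the model.
\end{lemma}

\begin{proof}
\emph{Step 1: the cross-covariance.} Put $Y_S=\sum_jX_{s_j}$. For a function $G$ on $[0,1]^n$, let
\[
\Gamma_G(S,S'):=\sum_j\big[G_S(s_j)-G_S(s_j')-G_{S'}(s_j)+G_{S'}(s_j')\big].
\]
By \eqref{eq:adm}, $\Ex(U_S-U_{S'})(Y_S-Y_{S'})=\Gamma_\varphi(S,S')$.

Each summand of $\Gamma_G$ is a mixed second difference of $(S,t)\mapsto G_S(t)$. Extend $D$ to the convex hull of $T$ as a squared Euclidean distance. This map then has Hessian bounded by $\|G\|_{C^2}$ times a constant depending only on $n$. With \eqref{eq:Dd}, we get $|\Gamma_G|\le K'\|G\|_{C^2}\mathbf d^2$, where $K'$ depends only on $n$ and the model.

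Let $\mathcal B$ be the set of pairs $(S,S')\in\cS^2$ such that $(S,s_j')\in\cS^+$ or $(S',s_j)\in\cS^+$ for some $j$. Outside $\mathcal B$ we have $\Gamma_F\le0$. Hence
\[
\Gamma_\varphi\le K'\lambda\,\mathbf d^2+K'\|F\|_{C^2}\,\mathbf d^2\,\one_{\mathcal B}.
\]

\emph{Step 2: interpolation.} Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, independent of $(X,U)$, and put $Y'_S=\sum_jX^{(j)}_{s_j}$. The canonical metric of $Y'$ is $\mathbf d$. Fix a small $\theta>0$, let $\sigma^2=2K'\lambda\theta+2L^2\theta^2$, and define
\[
V_S^u:=Y_S+u\theta U_S+\sigma\sqrt{2-u}\;Y'_S,\qquad S\in\cS,\quad u\in[0,1].
\]
Then $d_u^2\ge\sigma^2\mathbf d^2$, and
\[
\partial_ud_u^2\le2\theta\Gamma_\varphi+2L^2\theta^2\mathbf d^2-\sigma^2\mathbf d^2\le C_\theta\,d_u^2\,\one_{\mathcal B},
\]
with $C_\theta$ constant along the sequence. We show in Step 3 that, for $\theta$ small enough,
\begin{align}\label{eq:rare}
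\limsup_{\beta\to\infty}\ \sup_{u\in[0,1]}\ \beta\,\Ex\langle d_u^2\one_{\mathcal B}\rangle=o(w).
\end{align}
Given this, \eqref{eq:interp} yields $\Ex\max V^1\le\Ex\max V^0+o(w)$. Maximizing each coordinate separately gives
\[
\Ex\max V^0\le n\sqrt{1+2\sigma^2}\,w\le nw+n\sigma^2w .
\]
Jensen's inequality gives
\[
\Ex\max V^1\ge\Ex\max(Y+\theta U)\ge nw-o(w)+\theta\,\Ex U_{\hat S}.
\]
Thus $\limsup\Ex U_{\hat S}/w\le2nK'\lambda+2nL^2\theta$, and we let $\theta\to0$.

\emph{Step 3: proof of \eqref{eq:rare}.} Choose $a>0$ such that $\Ex\dep(\cS^+)\ge2aw$ eventually. Let $\Omega$ be the set of $\omega$ for which
\[
\dep(\cS^+)\ge aw,\qquad\dep(\cS)\le\frac{aw}{10},\qquad\theta\osc U+\sqrt2\,\sigma\osc Y'\le\frac{aw}{10}.
\]
The left sides are $O(1)$-Lipschitz in $\omega$; the first condition is void if $\cS^+$ is empty. We have $\Ex\osc Y'\le2nw$, and $\Ex\osc U\le2nLw$ by the Sudakov--Fernique inequality. For small $\theta$, Gaussian concentration therefore gives $\Pr[\Omega]\to1$. Let $\zeta(\omega)=\min\{1,\operatorname{dist}(\omega,\Omega)\}$.

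Suppose $\zeta<1$ and $(S,S')\in\mathcal B$. Then $\dep(S)+\dep(S')\ge aw-O(1)$. So at one of $S,S'$, the value of $V^u$ is below its maximum by at least $aw/2-aw/5-O(1)$, which exceeds $1$ for large $w$. For each such index set,
\[
\beta\,\Ex\big[(1-\zeta)\langle d_u^2\one_{\mathcal B}\rangle\big]\le O(1)\,|T|^n\beta e^{-\beta}\longrightarrow0\qquad(\beta\to\infty).
\]

For the remaining part, fix $S_0\in\cS$ and write $V^u_S-V^u_{S_0}=v_S\cdot\omega$, where $|v_S|=O(1)$. Integration by parts gives
\[
\frac\beta2\,\Ex\big[\zeta\langle d_u^2\rangle\big]=\Ex\big[\zeta\langle v_S\cdot\omega\rangle\big]-\Ex\langle v_S\cdot\nabla\zeta\rangle\le\Pr[\Omega^c]^{1/2}\,\|\osc V^u\|_{L^2}+O(1).
\]
Since $\|\osc V^u\|_{L^2}=O(w)$, the right side is $o(w)$, uniformly in $u$ and $\beta$.
\end{proof}

\subsection{A lower bound via symmetry}

Symmetry is used only in the following lemma. Its second-derivative estimate follows the two-replica argument of \citet{ALMP26}.

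\begin{lemma}\label{lm:sym}
Suppose each $T$ in the sequence is symmetric. Suppose also that $\beta\,\Pr[D(\tau^1,\tau^2)\ge r-\rho]\ge\delta w$ for values $r,\beta$ with $(\log|T|)/\beta=o(w)$. Fix a smooth $\psi:\Reals\to[0,1]$ with $\psi(0)=1$ that vanishes on $[r-\rho,\infty)$. Fix an admissible $\varphi$ with $\|\varphi-\psi\|_{C^2([0,1])}\le\lambda$, and let $U$ be its associated process. If $\hat t$ is a random point with $\Ex\dep(\hat t)=o(w)$, then
\[
\liminf\frac{\Ex U_{\hat t}}w\ge\delta-2K\lambda .
\]
\end{lemma}

\begin{proof}
Let $P(\theta)=\Ex\Phi_\beta(X+\theta U)$, and write $D_{12}=D(\tau^1,\tau^2)$. By Lemma~\ref{lm:cond}, \eqref{eq:Dd} and \eqref{eq:replica},
\[
P'(0)=\beta\,\Ex[\varphi(0)-\varphi(D_{12})]\ge\delta w-\lambda\beta\,\Ex D_{12}\ge(\delta-2K\lambda)w .
\]

Let $|\theta|\le1/(2L)$, so that the canonical metric $d_\theta$ of $X+\theta U$ lies between $d/2$ and $2d$. With replicas now drawn from the Gibbs measure of $X+\theta U$,
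\[
P''(\theta)=\frac\beta2\,\Ex(U_{\tau^1}-U_{\tau^2})^2 .
\]
Condition on $(\tau^1,\tau^2)=(s,t)$. An isometry exchanging $s$ and $t$ preserves the joint law of the increments of $X$ and $U$. So the conditional mean of $U_s-U_t$ equals its own negative, and is zero. By Lemma~\ref{lm:cond}, its conditional variance is at most $L^2d^2(s,t)\le4L^2d_\theta^2(s,t)$. Applying \eqref{eq:replica} to $X+\theta U$, and then the Sudakov--Fernique inequality, we get
\[
P''(\theta)\le4L^2\,\Ex\max(X+\theta U)\le8L^2w .
\]
Since $P(0)\le w+o(w)$, Taylor's formula gives, for $0<\theta\le1/(2L)$,
\[
w-o(w)-\theta\,\Ex U_{\hat t}\le P(-\theta)\le w+o(w)-\theta(\delta-2K\lambda)w+4L^2\theta^2w .
\]
Divide by $\theta w$, pass to the limit along the sequence, and let $\theta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

Let $\cS_n$ be the set of towers of length $n$ with $D(s_1,s_2)\le r$. It suffices to find $\eta_0>0$ such that $\Ex\dep(\cS_3)\ge\eta_0w$ whenever $w\ge1/\eta_0$ and \eqref{eq:branch} holds with $\eta_0$ in place of $\eta$. Gaussian concentration then proves the theorem with $\eta=\eta_0/6$. Smaller values of $w$ are absorbed into $C$.

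Suppose no such $\eta_0$ exists. Then there is a sequence of symmetric sets with $w\to\infty$ and $\Ex\dep(\cS_3)=o(w)$, along which the first inequality in \eqref{eq:branch} holds with $(\log|T|)/\beta=o(w)$. We claim that, for $3\le n\le 2m$, if $\Ex\dep(\cS_n)=o(w)$, then $\Ex\dep(\cS_{n+1})=o(w)$ along a subsequence. This gives a contradiction, since $\cS_{2m+1}$ is empty by Lemma~\ref{lm:tower}.

Suppose the claim fails for some $n$, so that $\liminf\Ex\dep(\cS_{n+1})/w>0$. Split $\cS_n$ into classes according to the pair $(f,\psi)$ of Lemma~\ref{lm:test}. There are boundedly many classes, and the depth of each nonempty class has variance $O(1)$. So, along a subsequence, the class $\cS$ of one fixed pair has $\Ex\dep(\cS)=o(w)$. Let $\hat S$ minimize the depth over $\cS$, and let $i=i(n)$.

Given $\lambda>0$, use Lemma~\ref{lm:approx} to approximate $f$ and $\psi$ within $\lambda$ in $C^2$ by admissible functions. Call their associated processes $U'$ and $U''$. We now have three estimates.

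First, apply Lemma~\ref{lm:SF} to $F=f$ on $\{S^-:S\in\cS\}$. The set $\cS^+$ is empty because $f\ge0$. Therefore
\[
\limsup\Ex U'_{\hat S^-}/w\le K_{n-1}\lambda .
\]
Second, apply it on $\cS$ to the function $F$ with $F_S=\psi_{s_i}-f_{S^-}$. By Lemma~\ref{lm:test}, $F_S$ vanishes on $S$, and $\cS^+\subseteq\cS_{n+1}$. Therefore
\[
\limsup\Ex\big[U''_{\hat s_i}-U'_{\hat S^-}\big]/w\le2K_n\lambda .
\]
Third, Lemma~\ref{lm:sym} applies by Lemma~\ref{lm:test}(c), and gives
\[
\liminf\Ex U''_{\hat s_i}/w\ge\delta-2K\lambda .
\]
Together these imply $\delta\le(K_{n-1}+2K_n+2K)\lambda$, which is false for small $\lambda$. \qed

\section{Application: the cost of violating ultrametricity in mixed $p$-spin models}\label{sec:spin}

Let $H_N$ be the centered Gaussian process on $\{-1,1\}^N$ with covariance
\[
\Ex H_N(\sigma^1)H_N(\sigma^2)=N\sum_{k\ge1}a_kR_{12}^{2k},\qquad R_{12}:=\frac{\sigma^1\cdot\sigma^2}N .
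\]
Assume $a_k\ge0$, $\sum_k4^ka_k<\infty$, and $\sum_{k:a_k>0}1/k=\infty$. This is a generic even mixed $p$-spin model without external field. Its Gibbs measure at inverse temperature $b>0$ is proportional to $e^{bH_N}$.

We use two known facts about this model.
\begin{itemize}
\item As $N\to\infty$, the law of $|R_{12}|$ for two replicas converges weakly to the Parisi measure $\zeta_b$ \citep{Tal06,Pan13b}.
\item The support of $\zeta_b$ contains $0$ for every $b$ \citep{AC15}.
\end{itemize}
Define
\[
q_*:=\inf\Big\{q\in[0,1]:\limsup_{b\to\infty}b\,\zeta_b([0,q])>0\Big\}.
\]
The zero-temperature Parisi measure arises as a subsequential limit of the measures $b\zeta_b$ on $[0,1)$ \citep{AC17}, and it has infinite support \citep{ACZ20}. In particular $q_*<1$, although the proof below does not use this.

\begin{theorem}\label{thm:spin}
For this model and $\varepsilon\in(0,1)$, let $\mathcal V_\varepsilon$ be the set of triples $(\sigma^1,\sigma^2,\sigma^3)$ with
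\[
|R_{12}|\le\min\{|R_{13}|,|R_{23}|\}-\varepsilon .
\]
\begin{itemize}
\item[(a)] For every $b>0$ there are $c,C>0$ such that, for all $N$, three replicas at inverse temperature $b$ lie in $\mathcal V_\varepsilon$ with probability at most $Ce^{-cN}$.
\item[(b)] There are $\eta,c,C>0$ such that the following holds with probability at least $1-Ce^{-cN}$. The set $\{\sigma:H_N(\sigma)\ge\max H_N-\eta N\}$ contains no triple in $\mathcal V_\varepsilon$ with $\max\{|R_{13}|,|R_{23}|\}\ge q_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T=\{\sigma\otimes\sigma/N\}$ and $X_{\sigma\otimes\sigma/N}=H_N(\sigma)/\sqrt N$. This process is in (G), with $J=[0,1]$ and $D=1-R_{12}^2$. Inverse temperature $b$ corresponds to $\beta=b\sqrt N$. The set $T$ is symmetric, because coordinatewise multiplication by $\sigma^1\sigma^2$ exchanges $\sigma^1$ and $\sigma^2$. Triples in $\mathcal V_\varepsilon$ have defect at least $\varepsilon^2$. Let $\rho$ be given by \eqref{eq:rho} with $\varepsilon^2$ in place of $\varepsilon$.

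(a) By symmetry, $x_t$ does not depend on $t$. For every $r\le1$,
\[
x_t(r-\rho)\ge\Pr[R_{12}^2<\rho].
\]
The lower limit of the right side is at least $\zeta_b([0,\sqrt\rho))>0$. So Theorem~\ref{thm:main} applies with a fixed $\delta$ for all large $N$, and its condition on branching holds for every triple.

(b) The Gaussian maximal inequality and Sudakov minoration give $w\asymp\sqrt N$. Let $r=1-q_*^2$. By the definition of $q_*$, there are $\delta_0>0$ and $q$ with $q^2<q_*^2+\rho$ such that $b\,\zeta_b([0,q])\ge2\delta_0$ for arbitrarily large $b$. For each such $b$ and all large $N$,
\[
\beta\,\Pr\big[D(\tau^1,\tau^2)\ge r-\rho\big]\ge\delta_0\sqrt N\ge\delta w,
\]
where $\delta\in(0,1)$ does not depend on $b$. Let $\eta$ be the constant that Theorem~\ref{thm:zero} gives for this $\delta$. Since $\log|T|\le N$, we can fix $b$ so large that $\beta\ge(\log|T|)/(\eta w)$ for all large $N$. Theorem~\ref{thm:zero} then gives the claim, after rescaling $\eta$ and $c$.
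\end{proof}

By Jensen's inequality, part (a) implies that, whenever $\mathcal V_\varepsilon$ is nonempty,
\[
\frac1N\Ex\log\sum_{(\sigma^1,\sigma^2,\sigma^3)\in\mathcal V_\varepsilon}e^{b\sum_{j=1}^3H_N(\sigma^j)}\le\frac3N\Ex\log\sum_\sigma e^{bH_N(\sigma)}-c+\frac{\log C}N .
\]
For generic even models without external field, this establishes an extensive free energy cost of the kind predicted by \citet{FPV93}. The argument does not identify how $c$ depends on $\varepsilon$.

\end{document}
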